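\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Scheduling in Multihop Wireless Networks:\\ Heavy Traffic Limits with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a multihop wireless network with fixed routes and finitely many channel states, scheduled by the delay-weighted backpressure policy of Krishnan and Sharma. Their Brownian approximation assumes one bottleneck and independent arrivals of finite variance. We remove these assumptions. Suppose that the scaled inputs converge in the Skorohod $J_1$ topology and that the queue length targets are small on the space scale. Then the scaled queues converge, away from time zero and the jump times, to a Lipschitz function of the limiting input. Every jump is followed by an instantaneous run of the fluid model, which may waste capacity. Under negative drift and a moment bound, the stationary distributions also converge, provided the limiting input is L\'evy, or continuous Gaussian with ergodic increments. For stable input of index in $(1,2)$ we find the tail constant of the limiting stationary law. For one bottleneck and L\'evy input we characterize when the workload is the usual reflected process. In an example where it is not, the tail is larger by a factor that can be arbitrarily big.
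\end{abstract}

\section{Introduction and Literature Review}
In a multihop wireless network, packets reach their destinations over links that fade and interfere with one another. A scheduler decides in each slot which links to use, and its decisions determine the Quality-of-Service (QoS) of every flow. Queue length distributions can rarely be computed, so they are approximated by their limits as the load approaches capacity. These limits are usually Brownian. Data traffic, however, may contain very large bursts or have long memory, and then a different approximation is needed.

Backpressure scheduling is throughput optimal \cite{TE}, and fluid limits are a standard way of proving such statements \cite{Dai}. Krishnan and Sharma \cite{KS} study a variant in which the weight of a flow rises when its backlog exceeds a target. For independent, identically distributed (i.i.d.) inputs of finite variance and a single bottleneck, they obtain a reflected Brownian limit and the convergence of stationary distributions. These are the results that we extend.

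Diffusion limits for one bottleneck were proved for MaxWeight by Stolyar \cite{Stolyar} and for maximum pressure policies by Dai and Lin \cite{DaiLin}. In both cases the policy minimizes the limiting workload. With several bottlenecks, reflected Brownian limits in a polyhedral cone were obtained for a class of processing networks by Ata and Lin \cite{AtaLin} and for the input-queued switch by Kang and Williams \cite{KW}. Multiplicative state space collapse for switched networks is proved in \cite{SW}. For a constant channel, Sharifnassab, Tsitsiklis and Golestani \cite{STG} bound the distance between the queues and a fluid path by the fluctuation of the arrivals, and deduce additive collapse for dependent arrivals.

The exchange of the heavy traffic and stationary limits was justified for generalized Jackson networks in \cite{GZ,BL}. For MaxWeight, drift and transform methods treat the stationary regime directly, also with several bottlenecks \cite{ES,MS,HM,Survey}. These results require finite variance.

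For heavy-tailed traffic, work on MaxWeight has concentrated on which queues have a finite mean. Markakis, Modiano and Tsitsiklis \cite{MMT} follow the fluid path started by one burst, and Sharifnassab and Tsitsiklis \cite{ST} allow finitely many bursts. We borrow this picture, but in heavy traffic infinitely many bursts contribute in every time interval. Non-Brownian heavy traffic limits are known for networks with fixed service rates \cite{Whitt,DKM}. We know of no such limit for backpressure with infinite variance.

Our contributions are as follows. Throughout, routes are fixed, every queue carries traffic, the channel has finitely many states, and the targets are of smaller order than the space scale.
\begin{itemize}
\item Every $J_1$ limit theorem for the inputs gives a heavy traffic limit for the queues, at positive times at which the limiting input is continuous (Theorem~\ref{thm:main}). The number of bottlenecks is arbitrary, and no independence or moment assumption is made.
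\item Under negative drift and a moment bound on the inputs, the stationary distributions converge if the limiting input is L\'evy, or continuous Gaussian with ergodic increments (Theorem~\ref{thm:exchange}). For stable input of index in $(1,2)$ we compute the tail constant of the limit (Theorem~\ref{thm:tail}).
\item For one bottleneck and L\'evy input, we give a necessary and sufficient condition for the limiting workload to be the one-dimensional reflection of the input (Proposition~\ref{prop:one}). The condition fails in the example network of \cite{KS} when a source has stable bursts. A second example shows that the workload optimality of \cite{Stolyar,DaiLin} does not extend to infinite variance.
\end{itemize}

Section II gives the model and the policy. Section III introduces the two scalings and states the main theorem, which is proved in Section IV. Section V treats stationary distributions, and Section VI contains examples. Three deterministic lemmas are proved in the Appendix.

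\section{System Model and Control Policy}
Time is slotted. Each flow $f$ has a fixed loop-free route, and a queue at each node of the route other than its destination. We number all queues $i=1,\dots,d$. Queue $i$ belongs to flow $f(i)$ and sends its packets to queue $i^+$. If the next node is the destination, every coordinate with index $i^+$ is read as zero. Let $Q(t)\in\Z_+^d$ be the vector of queue lengths and $Q^f(t)$ the total backlog of flow $f$.

The channel state $H(t)$ lies in a finite set $\mathcal H$, with nominal frequencies $\gamma_h>0$ summing to one. In state $h$, the allocations allowed by interference form a finite nonempty set $\mathcal M_h\subset\Z_+^d$. A link may always send fewer packets than it is able to, so $\mathcal M_h$ is closed under decreasing coordinates. Let $A(t)\in\Z_+^d$ count the exogenous arrivals, and $E_h(t)$ the slots with channel state $h$, among the slots $0,\dots,t-1$.

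The policy of \cite{KS} chooses
\begin{align}
\mu(t)&\in\arg\max_{\mu\in\mathcal M_{H(t)}}\sum_i\omega_{f(i)}\big(Q^{f(i)}(t)\big)\,\big(Q_i(t)-Q_{i^+}(t)\big)^+\mu_i,\label{eq:policy}\\
\omega_f(x)&=1+\frac{a_1}{1+\exp(-a_{2,f}(x-\overline Q^f))},\nonumber
\end{align}
with $\mu_i(t)=0$ when $Q_i(t)\le Q_{i^+}(t)$. Ties are broken arbitrarily. The constants $a_1\ge0$ and $a_{2,f}>0$ are fixed, and $\overline Q^f\ge0$ is the target backlog of flow $f$. We write $\overline Q=\max_f\overline Q^f$. The case $a_1=0$ is ordinary backpressure, which is MaxWeight when all routes have one hop.

Define the invertible matrix $B$ by $\ip{x}{B\mu}=\sum_i(x_i-x_{i^+})\mu_i$. The net service in slot $t$ is $V(t)=B\min(\mu(t),Q(t))$, with a coordinatewise minimum, and
\begin{align}
Q(t)=Q(0)+A(t)-\sum_{s=0}^{t-1}V(s).\label{eq:queue}
\end{align}
Put $\mathcal R_h=B\mathcal M_h$, $\sigma_h(x)=\max_{v\in\mathcal R_h}\ip vx$ and $\sigma=\sum_h\gamma_h\sigma_h$.

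\begin{dfn}
The capacity polytope is $\Lambda=\sum_h\gamma_h\conv\mathcal R_h$. The bottleneck cone at $\lambda^*\in\Lambda$ is the normal cone
\[K=\{\psi\in\R^d:\ip{\psi}{\lambda^*}=\sigma(\psi)\}.\]
\end{dfn}

We fix $\lambda^*\ge0$ on the boundary of $\Lambda$ such that every queue carries traffic, that is, all coordinates of $B^{-1}\lambda^*$ are positive. The single bottleneck assumption of \cite{KS} says that $K$ is a ray. We do not make it. Setting the $i$-th coordinate of $B^{-1}\lambda^*$ to zero keeps it in $B^{-1}\Lambda$, so $\psi_i\ge\psi_{i^+}$ for $\psi\in K$. Hence $K\subset\R_+^d$.

We also fix $\nu_h\in\conv\mathcal R_h$ with $\sum_h\gamma_h\nu_h=\lambda^*$. For $\psi\in K$ the inequalities $\ip{\psi}{\nu_h}\le\sigma_h(\psi)$ average to an equality, so
\begin{align}
\ip{\psi}{\nu_h}=\sigma_h(\psi),\qquad\psi\in K,\ h\in\mathcal H.\label{eq:split}
\end{align}

The following is the only property of the policy that we use.

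\begin{lem}\label{lem:greedy}
There is a constant $C$, independent of the targets, such that in every slot $V(t)\in\mathcal R_{H(t)}$ and
\[\ip{Q(t)}{V(t)}\ge\sigma_{H(t)}(Q(t))-C(1+\overline Q).\]
\end{lem}
\begin{proof}
Omit $t$, and put $w_i=\omega_{f(i)}(Q^{f(i)})Q_i/(1+a_1)\in[0,Q_i]$. Then
\[\sum_{i:f(i)=f}(Q_i-w_i)\le\frac{Q^f}{1+\exp(a_{2,f}(Q^f-\overline Q^f))}\le\overline Q^f+\frac1{a_{2,f}}.\]
By (\ref{eq:policy}), $\ip{w}{B\mu}=\sigma_H(w)$. The vector $\min(\mu,Q)$ is feasible and differs from $\mu$ only where $w_i\le Q_i<\mu_i$. Thus $\ip wV\ge\sigma_H(w)-|\mu|^2$. Replacing $w$ by $Q$ changes each side by at most $|Q-w|\max_{v\in\mathcal R_H}|v|$.
\end{proof}

\subsection{Notational Convention}
We extend $Q,A,H,V$ to real times by evaluating them at $\lfloor t\rfloor$, and set $E_h(t)=\int_0^t1\{H(s)=h\}ds$. The space $\mathscr D$ of right continuous paths with left limits carries the $J_1$ topology, and $\Rightarrow$ denotes weak convergence. We write $|\cdot|$ for the Euclidean norm, $\|y\|_T=\sup_{0\le t\le T}|y(t)|$ and $\Delta y(t)=y(t)-y(t-)$. The $i$-th unit vector is $\mathbf 1_i$, and $x+b\,\cdot$ is the path $t\mapsto x+bt$. Constants $C$ may change from line to line. They depend only on the network, $\lambda^*$ and the $a_{2,f}$, and never on a time horizon. Table~\ref{tab:symbols} lists the main symbols.

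\begin{table}[h]
\centering
\begin{tabular}{|l|l|}\hline
$\mathcal R_h$, $\sigma_h$ & Net service vectors in state $h$ and their support function\\\hline
$K$, $P$ & Bottleneck cone and orthogonal projection onto its span\\\hline
$\phi^\lambda_t(x)$ & Fluid path from $x$ with arrival rate $\lambda$\\\hline
$G(x)$ & End point of the fluid path from $x$ with rate $\lambda^*$\\\hline
$n$, $r_n$, $\kappa_n$ & Space scale, time scale, and the ratio $r_n/n$\\\hline
$X$, $\Gamma$ & Limiting net input and the map from inputs to queues\\\hline
\end{tabular}
\caption{List of Symbols}\label{tab:symbols}
\end{table}

\section{Two Scaling Regimes}
\subsection{Fluid Scaling}
When time and space are scaled by the same factor, the network is described by
\begin{align}
\dot x(t)\in\lambda-\partial\sigma(x(t)).\label{eq:fluid}
\end{align}
The subdifferential $\partial\sigma(x)=\sum_h\gamma_h\partial\sigma_h(x)$ is the face of $\Lambda$ on which $\ip x\cdot$ is maximal. We use the following facts from \cite[Th\'eor\`eme 3.1]{Brezis}. From each $x\in\R^d$ there is a unique Lipschitz solution $\phi^\lambda_t(x)$. Its right derivative exists everywhere and is the element of least norm of the right side of (\ref{eq:fluid}). Its speed is nonincreasing, and so is the distance between any two solutions. We write $\phi=\phi^{\lambda^*}$.

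The cone $K$ is defined by the finitely many inequalities $\ip{v-\lambda^*}{x}\le0$, where $v$ runs over the vertices of $\Lambda$. By Hoffman's theorem \cite{Hoffman}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. So for some $c_0>0$,
\begin{align}
\sigma(x)-\ip{\lambda^*}{x}\ge c_0\dist(x,K).\label{eq:hoffman}
\end{align}

\begin{lem}\label{lem:fluid}
(a) Every fluid path consists of at most $C$ linear pieces, with $C$ independent of $\lambda$. On each piece, $\dot x=\lambda-\sum_h\gamma_hv_h$ for constant vectors $v_h$ that lie in $\partial\sigma_h(x(t))$ throughout the piece.

(b) The path $\phi_t(x)$ reaches a point $G(x)\in K$ in finite time and stays there. The map $G$ is $1$-Lipschitz, positively homogeneous, and the identity on $K$.

(c) For $\psi\in K$, the function $\ip{\psi}{\phi_t(x)}$ is nondecreasing in $t$. There is $\rho_\psi>0$ such that it is constant whenever $|x-\psi|\le\rho_\psi$.
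\end{lem}

The proof is in the Appendix. The quantity $\ip{\psi}{G(x)-x}\ge0$ is the capacity of bottleneck $\psi$ that is lost while the network relaxes from $x$. To compare the network with fluid paths, we view both as solutions of one equation.

\begin{dfn}
A path $x$ is a $\delta$-path with input $U$ and channel $H$ if $x(t)=U(t)-\int_0^tv(s)ds$, where $v$ is measurable and, for almost every $s$,
\[v(s)\in\conv\{v\in\mathcal R_{H(s)}:\ip{v}{x(s)}\ge\sigma_{H(s)}(x(s))-\delta\}.\]
\end{dfn}

\begin{lem}\label{lem:compare}
For any finite family of finite sets $\mathcal R_h\subset\R^d$ there is $C$ such that any two $\delta$-paths $x,x'$ with the same channel and inputs $U,U'$ satisfy
\[\|x-x'\|_T\le C(\|U-U'\|_T+\delta)\qquad\text{for all }T.\]
\end{lem}

The proof, also in the Appendix, adapts the Lyapunov function method used for polyhedral Skorohod maps in \cite{DI,KV}. It gives the following bound, which for ordinary backpressure and a constant channel is Theorem 2 of \cite{STG}.

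\begin{lem}\label{lem:track}
For any $\lambda$, put $N(u)=(A(u)-\lambda u,E(u)-\gamma u)$. For all $s\le t$,
\[|Q(t)-\phi^\lambda_{t-s}(Q(s))|\le C\Big(1+\overline Q+\sup_{s\le u\le t}|N(u)-N(s)|\Big).\]
\end{lem}
\begin{proof}
Start the clock at $s$. By (\ref{eq:queue}) and Lemma~\ref{lem:greedy}, $Q$ is a $C(1+\overline Q)$-path whose input is within $C$ of $Q(s)+A(u)-A(s)$. Let $v_h(\cdot)$ be the piecewise constant functions that Lemma~\ref{lem:fluid}(a) attaches to the fluid path. With the service $v_{H(u)}(u)$, the fluid path is a $0$-path with channel $H$ and input
\[Q(s)+\lambda(u-s)+\sum_h\int_s^uv_h(r)\,\big(dE_h(r)-\gamma_hdr\big).\]
Each $v_h$ is bounded and has at most $C$ pieces, so the last sum is at most $C\sup_{s\le u\le t}|N(u)-N(s)|$. Apply Lemma~\ref{lem:compare}.
\end{proof}

\subsection{Heavy Traffic Scaling}
Consider systems indexed by $n$, with nominal arrival rates $\lambda^n$ and largest targets $\overline Q^n$. We scale space by $n$ and time by integers $r_n$, and assume
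\begin{align}
\kappa_n:=\frac{r_n}{n}\to\infty,\qquad\lambda^n\to\lambda^*,\qquad b_n:=\kappa_nP(\lambda^n-\lambda^*)\to b,\qquad\frac{\overline Q^n}{n}\to0.\label{eq:HT}
\end{align}
When $r_n=n^2$, $K$ is a ray and the targets are fixed, this is the heavy traffic condition of \cite{KS}. Define
\[\hat q^n(t)=\frac{Q^n(r_nt)}n,\qquad\hat a^n(t)=\frac{A^n(r_nt)-\lambda^nr_nt}n,\qquad\hat e^n(t)=\frac{E^n(r_nt)-\gamma r_nt}n.\]
The limit of $\hat q^n$ will solve the following problem.

\begin{dfn}\label{def:SP}
Let $y\in\mathscr D$. A $K$-valued path $z\in\mathscr D$ solves the relaxed Skorohod problem for $y$ if $z(0)=G(y(0))$ and, with the regulator $\eta(t)=z(t)-z(0)-P(y(t)-y(0))$,
\begin{itemize}
\item[(S1)] $\ip{\psi}{\eta(t)}$ is nondecreasing for every $\psi\in K$;
\item[(S2)] $\int_0^\infty\ip{z(t)}{d\eta^c(t)}=0$, where $\eta^c$ is the continuous part of $\eta$;
\item[(S3)] $z(t)=G(z(t-)+\Delta y(t))$ for all $t>0$.
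\end{itemize}
\end{dfn}

Since $K$ contains a basis of its span, (S1) implies that $\eta$ has locally bounded variation. It also implies that $\ip{z'}{d\eta^c}$ is a nonnegative measure for every $K$-valued $z'\in\mathscr D$. For continuous $y$, Definition~\ref{def:SP} describes normal reflection in $K$. Skorohod problems whose jumps are governed by a nonexpansive map were studied in \cite{MRST}, for domains with nonempty interior. Our cone usually has empty interior, and the part of a jump orthogonal to it matters, so we give a direct construction.

\begin{thm}\label{thm:main}
The relaxed Skorohod problem has a unique solution $\Gamma(y)$ for each $y\in\mathscr D$. Assume (\ref{eq:HT}) and
\begin{align}
(\hat q^n(0),\hat a^n,\hat e^n)\Rightarrow(q_0,\hat a,\hat e)\quad\text{in }\R^d\times\mathscr D\times\mathscr D.\label{eq:input}
\end{align}
Put
\[X(t)=bt+\hat a(t)-\sum_h\nu_h\hat e_h(t),\qquad\hat q=\Gamma(q_0+X).\]
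Then the systems can be realized on one probability space so that, almost surely, $\sup_n\|\hat q^n\|_T<\infty$ for all $T$, and
\begin{align}
\hat q^n(s_n)\to\hat q(t)\quad\text{whenever $s_n\to t>0$ and $X$ is continuous at $t$.}\label{eq:conv}
\end{align}
If $q_0\in K$, this also holds at $t=0$.
\end{thm}

In particular, $\hat q^n\Rightarrow\hat q$ in $L^1[0,T]$ for all $T$, and finite dimensional distributions converge at positive times that are not fixed jump times of $X$. If $X$ is continuous and $q_0\in K$, the convergence is uniform on compact sets. The jump times have to be excluded in general, because a burst takes $\hat q^n$ away from $K$. The limit does not depend on the choice of the $\nu_h$, since $\hat e$ is continuous and (\ref{eq:split}) determines $P\nu_h$.

\section{The Limit Process}
The idea is to replace the input by a step function. The response to each step is a fluid path, which comes to rest within a scaled time of order $1/\kappa_n$. Lemma~\ref{lem:compare} bounds the error with a constant that does not depend on the number of steps. We need the following properties of $\Gamma$, proved in the Appendix.

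\begin{lem}\label{lem:gamma}
The solution $\Gamma(y)$ exists and is unique. For all $T$,
\begin{align}
\|\Gamma(y)-\Gamma(y')\|_T\le C\|y-y'\|_T.\label{eq:lip}
\end{align}
If $y-y'$ is constant, then $|\Gamma(y)(t)-\Gamma(y')(t)|$ is nonincreasing in $t$.
\end{lem}

By uniqueness, $\Gamma$ is positively homogeneous and commutes with time changes. With (\ref{eq:lip}), this makes it continuous on $\mathscr D$. Uniqueness also shows that $z=\Gamma(y)$ can be restarted:
\begin{align}
z(s+\cdot)=\Gamma\big(z(s)+y(s+\cdot)-y(s)\big).\label{eq:restart}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: centering.} The point $\lambda^*$ lies in the relative interior of a face $F$ of $\Lambda$, whose affine hull is $\lambda^*+K^\perp$. The vector $\bar\lambda^n=\lambda^n-b_n/\kappa_n$ lies in this affine hull and tends to $\lambda^*$. So, for large $n$,
\begin{align}
\bar\lambda^n=(1-\epsilon_n)\lambda^*+\epsilon_n\lambda'_n,\qquad\lambda_n'\in F,\quad0<\epsilon_n\to0.\label{eq:face}
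\end{align}
Splitting $\lambda_n'$ over the channel states gives $\nu^n_h\in\conv\mathcal R_h$ with $\nu_h^n\to\nu_h$ and $\sum_h\gamma_h\nu_h^n=\bar\lambda^n$. As in (\ref{eq:split}), $\nu_h^n\in\partial\sigma_h(\psi)$ for all $\psi\in K$. Write $h_n(s)=H^n(r_ns)$ and
\[y^n(t)=\hat q^n(0)+b_nt+\hat a^n(t)-\sum_h\nu^n_h\hat e^n_h(t).\]
Since $d\hat e_h^n=\kappa_n(1\{h_n(s)=h\}-\gamma_h)ds$, equation (\ref{eq:queue}) gives, uniformly in $t$,
\begin{align}
\hat q^n(t)=y^n(t)-\kappa_n\int_0^t\big(V^n(r_ns)-\nu^n_{h_n(s)}\big)ds+O(1/n).\label{eq:qn}
\end{align}

By the Skorohod representation theorem we may assume that (\ref{eq:input}) holds almost surely. We enlarge the space to carry the queues, with their conditional laws given the initial states and inputs. Fix an outcome on which there is convergence, and a continuity point $T>0$ of $y=q_0+X$. The paths $\hat e^n$ are continuous, so they converge locally uniformly and are equicontinuous on $[0,T]$. Hence there are increasing homeomorphisms $\tau_n$ of $[0,T]$, tending uniformly to the identity, with $\|y^n-y\circ\tau_n\|_T\to0$.

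\emph{Step 2: a comparison path.} Fix $\epsilon>0$ and a step function $\tilde y$ with $\tilde y(0)=q_0$ and $\|y-\tilde y\|_T\le\epsilon$. Let its jump times be $0<t_1<\dots<t_k<T$, and put $t_0=0$. Set
\[\tilde z=\Gamma(\tilde y),\qquad x_0=q_0,\qquad x_j=\tilde z(t_j-)+\Delta\tilde y(t_j),\qquad t_j^n=\tau_n^{-1}(t_j).\]
The path $\tilde z$ equals $G(x_j)$ from $t_j$ until the next jump. Define $x^n(t)=\phi_{\kappa_n(t-t_j^n)}(x_j)$ from $t_j^n$ until $t_{j+1}^n$, or until $T$ if $j=k$.

Choose $L$ with $\phi_L(x_j)=G(x_j)$ for all $j$. For large $n$ the windows $[t_j^n,t_j^n+L/\kappa_n]$ are disjoint subsets of $[0,T]$. Call their union $I_n$. Outside $I_n$ we have $x^n=\tilde z\circ\tau_n\in K$, and at $t_j^n$, $j\ge1$, the path $x^n$ jumps by $\Delta\tilde y(t_j)$.

Let $v_h^n$ be given by Lemma~\ref{lem:fluid}(a) on $I_n$, and equal $\nu_h^n$ elsewhere. Then $v_h^n(s)\in\partial\sigma_h(x^n(s))$ almost everywhere, and
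\begin{align}
x^n(t)&=\tilde y(\tau_n(t))+R^n(t)-\kappa_n\int_0^t\big(v^n_{h_n(s)}(s)-\nu^n_{h_n(s)}\big)ds,\label{eq:xn}\\
R^n(t)&=\sum_h\int_{I_n\cap[0,t]}(v_h^n-\nu_h^n)\,d\hat e_h^n+\kappa_n\int_{I_n\cap[0,t]}(\lambda^*-\bar\lambda^n)\,ds.\nonumber
\end{align}
The first term of $R^n$ is a sum, with bounded coefficients, of at most $C(k+1)$ increments of $\hat e^n$ over intervals of length at most $L/\kappa_n$. The second has norm at most $(k+1)L|\lambda^*-\bar\lambda^n|$. Thus $\|R^n\|_T\to0$.

\emph{Step 3: comparison.} The sets $\partial\sigma_h(x)$ do not change when $x$ is multiplied by $n$. So $nx^n(\cdot/r_n)$ is a $0$-path and $Q^n$ is a $C(1+\overline Q^n)$-path, both with channel $H^n$. The integrals of $\nu^n_{h_n(s)}$ in (\ref{eq:qn}) and (\ref{eq:xn}) cancel in the difference of their inputs. Lemma~\ref{lem:compare} gives
\[\limsup_n\|\hat q^n-x^n\|_T\le C\limsup_n\Big(\|y^n-\tilde y\circ\tau_n\|_T+\|R^n\|_T+\frac{1+\overline Q^n}n\Big)\le C\epsilon.\]
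Since $\|x^n\|_T\le\max_j|x_j|$, the paths $\hat q^n$ are uniformly bounded on $[0,T]$.

Let $t\in(0,T)$ be a continuity point of $y$, and let $s_n\to t$. We can choose $\tilde y$ constant near $t$. Then $x^n(s_n)=\tilde z(t)$ for large $n$, and $|\tilde z(t)-\hat q(t)|\le C\epsilon$ by (\ref{eq:lip}). Letting $\epsilon\to0$ proves (\ref{eq:conv}). If $q_0\in K$, then $x^n=q_0$ before its first jump, and the same argument applies at $t=0$.
\end{proof}

Suppose now that there is one bottleneck: $K=\R_+\psi$ with $|\psi|=1$. Then $\hat q=\hat w\psi$, where $\hat w$ is the limiting workload. Put
\[g(x)=\ip{\psi}{G(x)},\qquad\xi=\ip\psi X,\qquad w^*(t)=\xi(t)-\inf_{0\le s\le t}\xi(s).\]
The reflected process $w^*$ is the workload of an initially empty bottleneck that never loses capacity while it has work. For continuous input it is the limit. With jumps, the answer depends on $G$.

\begin{prop}\label{prop:one}
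In Theorem~\ref{thm:main}, let $K=\R_+\psi$ and $q_0=0$, and let $X$ be a L\'evy process with L\'evy measure $\Pi$. Then $\hat w\ge w^*$. The two processes coincide almost surely if and only if $g(x)=\ip\psi x$ for $\Pi$-almost every $x$.
\end{prop}
\begin{proof}
We have $\hat w=\xi+\ip\psi\eta\ge0$ with $\ip\psi\eta$ nondecreasing. So $\hat w(t)\ge\xi(t)-\xi(s)$ for all $s\le t$, which is the inequality. By (S3), the jump of $\ip\psi\eta$ at $t$ is $J(\hat w(t-),\Delta X(t))$, where
\[J(w,x)=g(w\psi+x)-w-\ip\psi x.\]
Lemma~\ref{lem:fluid}(b),(c) give $0\le J(w,x)\le J(0,x)$. If $J(0,\cdot)=0$ $\Pi$-almost everywhere, then $\eta$ is continuous. By (S2), $\hat w$ then solves the one-dimensional Skorohod problem for $\xi$, so $\hat w=w^*$.

Conversely, suppose $\hat w=w^*$. The jumps of $X$ lie in $\R_+^d$, because those of $\hat a^n$ do. So $\xi$ has no negative jumps, and $\ip\psi\eta=w^*-\xi$ is continuous. The compensation formula gives $\EE\int_0^1\int J(\hat w(s),x)\Pi(dx)ds=0$. Thus, almost surely, the inner integral vanishes along a sequence $s\downarrow0$. Since $\hat w(s)\to0$ and $J$ is continuous, Fatou's lemma gives $\int J(0,x)\Pi(dx)=0$.
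\end{proof}

\section{Exchange of Limits}
We call system $n$ stationary if the sequence $(Q^n(t),A^n(t+1)-A^n(t),H^n(t))$, $t\in\Z$, is stationary. Let $\pi_n$ be the law of $\hat q^n(0)$ in such a system, and put $\hat N^n=(\hat a^n,\hat e^n)$.

\begin{thm}\label{thm:exchange}
Consider stationary systems satisfying (\ref{eq:HT}), with $(\hat a^n,\hat e^n)\Rightarrow(\hat a,\hat e)$. Assume that
\begin{itemize}
\item[(i)] $\ip\psi b<0$ for all $\psi\in K\setminus\{0\}$;
\item[(ii)] there are $p\ge1$, $\theta\in(0,1)$ and $C_1<\infty$ with $\EE\|\hat N^n\|_t^p\le C_1t^{p\theta}$ for all $n$ and all $t\ge1$;
\item[(iii)] $X$ is a L\'evy process, or a continuous Gaussian process whose increments are ergodic under integer time shifts.
\end{itemize}
Then there is a law $\pi$ on $K$ such that
\[\pi_n\Rightarrow\pi\quad(n\to\infty),\qquad\Gamma(x+X)(t)\Rightarrow\pi\quad(t\to\infty)\ \text{ for every }x\in\R^d.\]
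The moments of $\pi_n$ of order less than $p(1-\theta)$ converge to those of $\pi$. In the L\'evy case, $\pi$ is the unique stationary law of the limiting Markov process.
\end{thm}

The proof needs tightness of $\{\pi_n\}$, and it needs the limit to forget its initial state. Both come from a pathwise bound of the type introduced by Loynes \cite{Loynes}.

\begin{lem}\label{lem:loynes}
Let $\beta,C_0,T>0$, $\delta\ge0$ and $c=\beta/(16C_0)$. For a path $N$ on $\R$, put
\[M_N(t)=\sup_{s\ge0}\big(|N(t)-N(t-s)|-cs\big).\]
Suppose that $|x(t_0-T)|\le\beta T/2$ and that, for $t_0-T\le s\le t\le t_0$,
\begin{align}
|x(t)|\le\big(|x(s)|-\beta(t-s)\big)^++C_0\Big(\delta+\sup_{s\le u\le t}|N(u)-N(s)|\Big).\label{eq:drain}
\end{align}
Then $|x(t_0)|\le6C_0\max(\delta,M_N(t_0))$.
\end{lem}
\begin{proof}
Take $t_0=0$ and any $m>\max(\delta,M_N(0))$. Suppose $|x(-s)|\le\beta s/2$ for some $0<s\le T$. By (\ref{eq:drain}),
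\[|x(t)|\le C_0(3m+2cs)=3C_0m+\beta s/8\qquad\text{for }t\in[-s/2,0].\]
If $s\ge24C_0m/\beta$, the right side is at most $\beta s/4$, so the supposition holds with $s/2$ in place of $s$. Start from $s=T$ and halve until $s<24C_0m/\beta$. The display then gives $|x(0)|\le6C_0m$.
\end{proof}

From now on, $\beta>0$ satisfies $\ip\psi b\le-2\beta|\psi|$ on $K$, and $C_0$ is the larger of the constants in Lemma~\ref{lem:track} and (\ref{eq:lip}).

\begin{lem}\label{lem:tight}
Under (\ref{eq:HT}), (i) and (ii), we have $\pi_n\{|x|>m\}=O(m^{-p(1-\theta)})$ as $m\to\infty$, uniformly in large $n$.
\end{lem}
\begin{proof}
Let $\psi$ be the point of $K$ nearest to $x$. By (\ref{eq:hoffman}) and (\ref{eq:face}), for large $n$,
\[\kappa_n\big(\sigma(x)-\ip{\lambda^n}x\big)\ge\big(\tfrac12c_0\kappa_n-|b_n|\big)|x-\psi|-\ip{b_n}\psi\ge\beta|x-\psi|+\beta|\psi|\ge\beta|x|.\]
A fluid path with rate $\lambda^n$ satisfies $\frac{d}{dt}\frac12|x|^2=\ip{\lambda^n}x-\sigma(x)$. So its norm falls at rate at least $\beta/\kappa_n$ until it vanishes. By Lemma~\ref{lem:track}, $\hat q^n$ satisfies (\ref{eq:drain}) with $N=\hat N^n$ and $\delta_n=(1+\overline Q^n)/n$. By stationarity, $\PP(|\hat q^n(-T)|>\beta T/2)\to0$ as $T\to\infty$. Lemma~\ref{lem:loynes} therefore gives
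\[|\hat q^n(0)|\le6C_0\max(\delta_n,M_{\hat N^n}(0))\quad\text{almost surely.}\]
Let $m\ge1$ be an integer. If $M_{\hat N^n}(0)>m$, then for some $k\ge0$,
\[\sup_{0\le s\le2^km}|\hat N^n(-s)|>\min(1,c/2)\,2^km.\]
By stationarity, this supremum is stochastically at most $2\|\hat N^n\|_{2^km}$. By (ii) and Markov's inequality the event has probability $O((2^km)^{-p(1-\theta)})$. Sum over $k$.
\end{proof}

The same bound holds at all times for a system started empty and fed by stationary inputs. Time averages of the laws of its shifts are then tight on a product of discrete spaces, and any limit point is a stationary system. So, for large $n$, stationary systems exist whenever the inputs are stationary and (\ref{eq:HT}), (i) and (ii) hold.

\begin{lem}\label{lem:forget}
Under the assumptions of Theorem~\ref{thm:exchange}, put $z_x=\Gamma(x+X)$. Almost surely, $\sup_{|x|\le R}|z_x(t)-z_0(t)|\to0$ as $t\to\infty$, for every $R$.
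\end{lem}
\begin{proof}
The process $X$ inherits stationary increments, and we extend it to $\R$ with $X(0)=0$. Put $S(t)=X(t)-bt$. By Fatou's lemma $S$ satisfies (ii) with another constant. Its mean is linear in $t$ and is $O(t^\theta)$, so it is zero. The Borel--Cantelli lemma along dyadic times gives $S(t)/t\to0$ as $|t|\to\infty$. In particular $M_S(0)<\infty$ almost surely.

Suppose that $\ip\psi{b'}\le-\beta|\psi|$ on $K$. The path $z=\Gamma(x+b'\cdot)$ is continuous, and (S2) gives $\frac12d|z|^2=\ip z{b'}dt$. Hence
\begin{align}
|\Gamma(x+b'\cdot)(t)|\le(|x|-\beta t)^+.\label{eq:linear}
\end{align}
Take $b'=b$ and use (\ref{eq:lip}) and (\ref{eq:restart}). We see that every $z_x$ satisfies (\ref{eq:drain}) with $N=S$ and $\delta=0$. By Lemma~\ref{lem:loynes},
\begin{align}
|z_x(t)|\le6C_0M_S(t)\qquad\text{if }|x|\le\beta t/2.\label{eq:limitloynes}
\end{align}

Fix $\epsilon>0$. We construct an event $\Omega_0$ of positive probability, determined by the increments of $X$, with the following property. For each $R$ and all large integers $k$, on the shift $\Omega_k$ of $\Omega_0$ by time $k$,
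\begin{align}
\sup_{|x|\le R}|z_x(k)|\le6C_0\epsilon.\label{eq:small}
\end{align}

In the Gaussian case, take $\Omega_0=\{M_S(0)\le\epsilon\}$. The path $s\mapsto S(-s)/(1+s)$ is a centered Gaussian element of the separable Banach space of continuous functions vanishing at infinity. Every ball about the origin therefore has positive probability, and the ball of radius $\min(\epsilon,c)$ gives a subset of $\Omega_0$. Now (\ref{eq:small}) follows from (\ref{eq:limitloynes}).

In the L\'evy case, choose $m>0$ with $\PP(M_S(0)\le m)>0$ and put $T=6C_0m/\beta$. Let $\Pi$ be the L\'evy measure. For $\rho>0$, $X$ is the sum of the drift $b'=b-\int_{|x|>\rho}x\,\Pi(dx)$ and three independent processes: a Brownian motion, the compensated jumps of size at most $\rho$, and the sum of the larger jumps. On $[0,T]$, the first stays within $\epsilon/2$ of zero with positive probability. By Doob's inequality, so does the second if $\rho$ is small. The third vanishes with positive probability. By independence of increments,
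\[\Omega_0=\{M_S(-T)\le m\}\cap\Big\{\sup_{0\le u\le T}|X(u-T)-X(-T)-b'u|\le\epsilon\Big\}\]
has positive probability. Both $K$ and the jumps of $X$ lie in $\R_+^d$, so (\ref{eq:linear}) applies to $b'$. On $\Omega_k$, for $|x|\le R$ and large $k$, (\ref{eq:limitloynes}) gives $|z_x(k-T)|\le\beta T$. Then (\ref{eq:lip}), (\ref{eq:restart}) and (\ref{eq:linear}) give $|z_x(k)|\le C_0\epsilon$.

In both cases, the ergodic theorem shows that infinitely many $\Omega_k$ occur almost surely. Since $|z_x-z_0|$ is nonincreasing, the limit in the statement is at most $12C_0\epsilon$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
By Lemma~\ref{lem:tight}, every subsequence has a further subsequence along which (\ref{eq:input}) holds. Let $\pi$ be the law of $q_0$. Having stationary increments, $X$ has no fixed jump times. So Theorem~\ref{thm:main} gives $\hat q^n(t)\Rightarrow\Gamma(q_0+X)(t)$ for all $t>0$. The left side has law $\pi_n$, and therefore the right side has law $\pi$.

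Lemma~\ref{lem:forget} is uniform on bounded sets, so it applies even if $q_0$ depends on $X$. It gives $\Gamma(x+X)(t)\Rightarrow\pi$ for every $x$. This identifies $\pi$ independently of the subsequence, and so $\pi_n\Rightarrow\pi$. Lemma~\ref{lem:tight} gives the uniform integrability needed for the moments.

In the L\'evy case, (\ref{eq:restart}) makes the limit a Markov process, and by (\ref{eq:lip}) its semigroup preserves bounded continuous functions. Convergence to $\pi$ from every initial state then implies that $\pi$ is its unique stationary law.
\end{proof}

For Brownian input and one bottleneck, $\pi$ is an exponential law along $K$, as in \cite{KS}. For stable input it has a power tail, which we now compute for any number of bottlenecks. The argument follows the principle of a single big jump, applied to other networks in \cite{BF}.

\begin{thm}\label{thm:tail}
Under the assumptions of Theorem~\ref{thm:exchange}, let $X(t)-bt$ be a centered $\alpha$-stable L\'evy process with $1<\alpha<2$ and L\'evy measure $\Pi\ne0$. For every $\ell\in\R^d\setminus\{0\}$,
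\begin{align}
\lim_{u\to\infty}u^{\alpha-1}\pi\{q:\ip\ell q>u\}=\int\!\!\int_0^\infty1\big\{\ip{\ell}{\Gamma(x+b\,\cdot)(s)}>1\big\}\,ds\,\Pi(dx)<\infty.\label{eq:tail}
\end{align}
If $K=\R_+\psi$ with $|\psi|=1$ and $\ell=\psi$, the limit equals $|b|^{-1}\int(g(x)-1)^+\Pi(dx)$.
\end{thm}

Taking for $\ell$ the indicator vector of the queues of a flow gives the tail of its end-to-end backlog.

\begin{proof}
Take a stationary version of the limit process on $\R$, together with its input. Divide space by $u$ and speed up time by $u$. The resulting process $z$ is stationary and satisfies (\ref{eq:restart}) with input $bt+S(t)$, where $S$ is centered with L\'evy measure $\epsilon\Pi$ and $\epsilon=u^{1-\alpha}$. We need the asymptotics of $\PP(\ip\ell{z(0)}>1)$. As in Lemma~\ref{lem:tight}, almost surely
\begin{align}
|z(k)|\le6C_0M_S(k)\qquad\text{for all }k\in\Z.\label{eq:statloynes}
\end{align}

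Fix $\rho_0\in(0,c]$ with $6C_0\rho_0|\ell|<1$, and put $\chi=\min(\rho_0/(16\sqrt d),\beta,1/|\ell|)$. Call a jump $x$ at time $-s\le0$ large if $(s,x)$ lies in
\[D=\{(s,x):s\ge0,\ |x|>\chi(1+s)\}.\]
The measure $ds\,\Pi(dx)$ gives $D$ a finite mass $m_D$, since $\alpha>1$. The number of large jumps is Poisson with mean $\epsilon m_D$. Let $R$ be $S$ with the large jumps removed and $R(0)=0$. It is independent of the large jumps. Put $\zeta=\sup_{s\ge0}|R(-s)|/(1+s)$. We claim that for each fixed $\rho>0$, as $\epsilon\to0$,
\begin{align}
\PP(\zeta>\rho)=O\big(\epsilon^{\rho/(8\chi\sqrt d)}\big).\label{eq:zeta}
\end{align}

In reversed time, $R$ is a compensated Poisson integral plus a drift of size $O(\epsilon)s$. For small $\epsilon$, the event $\zeta>\rho$ therefore forces some coordinate of the integral to exceed $y_k=\rho2^k/(4\sqrt d)$ in absolute value on some interval $[0,2^k]$, $k\ge0$. On that interval its jumps are at most $j_k=\chi2^{k+1}$, and its variance is at most $v_k=O(\epsilon2^{k(3-\alpha)})$. Bennett's maximal inequality, which follows from Doob's inequality for the exponential, bounds this probability by
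\[2\Big(\frac{\mathrm e\,v_k}{y_kj_k}\Big)^{y_k/j_k}=O\Big(\big(\epsilon2^{k(1-\alpha)}\big)^{\rho/(8\chi\sqrt d)}\Big).\]
Summing over $k$ proves (\ref{eq:zeta}). In particular, $\zeta\to0$ in probability and $\PP(\zeta>\rho_0)=O(\epsilon^2)$.

If there is no large jump and $\zeta\le\rho_0$, then $M_S(0)\le\rho_0$, and $\ip\ell{z(0)}<1$ by (\ref{eq:statloynes}). Two or more large jumps occur with probability $O(\epsilon^2)$.

Exactly one occurs with probability $\epsilon m_D(1+o(1))$. Its position $(s,x)$ then has law $ds\,\Pi(dx)/m_D$ on $D$, independently of $\zeta$. Put $T=\lfloor s\rfloor+1$. If $\zeta\le c$, then $M_S(-T)\le2\zeta(1+T)$. On $[-T,0]$, compare $z$ with the solution that starts at zero and is driven by the drift $b$ and this one jump. By (\ref{eq:linear}), that solution stays at zero until the jump. So (\ref{eq:statloynes}) and (\ref{eq:lip}) give
\[|z(0)-\Gamma(x+b\,\cdot)(s)|\le C\zeta(1+s).\]

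Outside $D$, (\ref{eq:linear}) gives $|\Gamma(x+b\,\cdot)(s)|\le\chi$. The integrand in (\ref{eq:tail}) thus vanishes there, and the integral is finite. By homogeneity, replacing the level $1$ by $v>0$ multiplies the integral by $v^{1-\alpha}$. This is continuous in $v$, so the set where $\ip\ell{\Gamma(x+b\,\cdot)(s)}=1$ is null. Dividing by $\epsilon$ and using bounded convergence proves (\ref{eq:tail}).

For one bottleneck, $b=-|b|\psi$ and $\Gamma(x+b\,\cdot)(s)=(g(x)-|b|s)^+\psi$, which gives the last formula.
\end{proof}

\section{Numerical Examples}
We first check the hypotheses for two input models. In both, arrivals and channels are i.i.d.\ across slots, with mean $\lambda^n$ and law $\gamma$ respectively.

\emph{Finite variance.} Let $r_n=n^2$. Suppose that the squared arrivals per slot are uniformly integrable and that the covariances of the inputs converge. Then $X$ is a Brownian motion, and Doob's inequality gives (ii) with $p=2$ and $\theta=1/2$. The limit is a normally reflected Brownian motion in $K$. When $K=\R_+\psi$ we recover both limit theorems of \cite{KS}, with collapse along $\psi$.

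\emph{Infinite variance.} Let the arrivals at different queues be independent, with $x^\alpha\PP(A_i^n(1)>x)\to c_i\ge0$ as $x\to\infty$, uniformly in $n$. Here $1<\alpha<2$ and some $c_i$ is positive. Take $r_n=\lfloor n^\alpha\rfloor$. Then $\hat e=0$, and $\hat a$ is centered stable, with L\'evy density $c_i\alpha s^{-1-\alpha}$ on the $i$-th positive axis. Over $k$ slots, truncate the arrivals at $k^{1/\alpha}$. Doob's inequality for the truncated part and a first moment bound for the rest show that the expected maximum of the centered sums is $O(k^{1/\alpha})$. So (ii) holds with $p=1$ and $\theta=1/\alpha$. With one bottleneck and negative drift, Theorem~\ref{thm:tail} reads
\begin{align}
\pi\{q:\ip\psi q>u\}\sim\frac{\sum_ic_i\,g(\mathbf 1_i)^\alpha}{(\alpha-1)|b|}\,u^{1-\alpha}.\label{eq:explicit}
\end{align}
We use this second model in the two networks below. All values are computed from the formulas, not simulated.

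\emph{The star network of \cite{KS}.} Two flows use the routes $1\to3\to4$ and $2\to3\to5$. Only one link is active at a time, and the four link rates are independent and uniform on $\{0,1,2,3\}$. Always using a best link, with uniform tie breaking, serves each link at rate $335/512$. Let $\lambda^*$ give this rate to both sources. Applying (\ref{eq:split}) to the state in which all rates equal $3$ shows that the four differences $\psi_i-\psi_{i^+}$ coincide for $\psi\in K$. So $K$ is the ray through $(2,1,2,1)$, where each source queue is listed before its relay queue.

Every $v\in\partial\sigma(\mathbf 1_1)$ uses link $(1,3)$ whenever its rate is positive, even if another link is better. Hence $\ip\psi v<\sigma(\psi)$, and the workload of the fluid path from $\mathbf 1_1$ has a positive right derivative at zero. Thus $g(\mathbf 1_1)>\psi_1$. By Proposition~\ref{prop:one}, if $c_1>0$ the limiting workload is not the reflection of the input.

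\emph{An unbounded loss.} Take two single-hop flows, a constant channel and an integer $m\ge2$. The feasible allocations are those dominated by $(2m,0)$, $(m,m)$ or $(0,m+1)$. Let $\lambda^*=(m/2,m+1/2)$, so that $K$ is the ray through $(1,m)$. Let $c_1>0=c_2$.

The fluid path from $\mathbf 1_1$ first uses $(2m,0)$ and has velocity $(-3m/2,m+1/2)$. Its two coordinates meet at the value $(2m+1)/(5m+1)$. It then uses $(m,m)$ and moves to $K$ with velocity $(-m/2,1/2)$, which conserves the workload. Therefore
\begin{align}
\frac{g(\mathbf 1_1)}{\psi_1}=\frac{(m+1)(2m+1)}{5m+1}.\label{eq:ratio}
\end{align}
Now run the same policy using only allocations dominated by $(m,m)$ or $(0,m+1)$. Neither $K$ nor $X$ changes. The fluid path uses $(m,m)$ from the start, so $g(\mathbf 1_1)=\psi_1$, and the limiting workload is the lower bound $w^*$. The unrestricted policy is therefore not workload optimal. By (\ref{eq:explicit}), its tail constant is larger by the $\alpha$-th power of (\ref{eq:ratio}), which is unbounded in $m$. Table~\ref{tab:loss} gives some values.

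\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}\hline
$m$ & $g(\mathbf 1_1)/\psi_1$ & Ratio of tail constants for $\alpha=3/2$ (rounded)\\\hline
2 & $15/11$ & 1.59\\\hline
5 & $33/13$ & 4.04\\\hline
10 & $77/17$ & 9.64\\\hline
50 & $5151/251$ & 93.0\\\hline
\end{tabular}
\caption{Cost of Relaxing After a Burst}\label{tab:loss}
\end{table}

\section{Conclusion}
For targets that are small on the space scale, delay-weighted backpressure turns any $J_1$ limit of its inputs into a heavy traffic limit of its queues, for any number of bottlenecks. Continuous fluctuations are reflected normally in the bottleneck cone, and jumps are returned to it along fluid paths. Stationary distributions converge under the conditions of Theorem~\ref{thm:exchange}. With infinite variance, the limit can depend on allocations far from the operating point, and withholding some of them can improve it. Two cases remain open: targets of the same order as the queues, and bursts spread over an order of $n$ slots, whose inputs do not converge in $J_1$.

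\appendix
\subsection{Fluid Paths}
\begin{proof}[Proof of Lemma~\ref{lem:fluid}]
Put $\Phi=\sigma-\ip\lambda\cdot$. At times where $x$ and $\Phi(x)$ are differentiable, $\frac d{dt}\Phi(x)=\ip w{\dot x}$ for every $w\in\partial\Phi(x)$. Hence $\frac d{dt}\Phi(x)=-|\dot x|^2$ almost everywhere.

(a) The speed is nonincreasing and is determined by the face $\partial\sigma(x(t))$. So the time axis splits into intervals of constant speed, at most as many as $\Lambda$ has faces. Let $s<t$ lie in one of them, and let $w\in\partial\Phi(x(s))$ be minus the right derivative at $s$. Then
\[-|w|^2(t-s)=\Phi(x(t))-\Phi(x(s))\ge\int_s^t\ip{w}{\dot x(u)}du\ge-|w|^2(t-s).\]
Equality in the Cauchy--Schwarz inequality gives $\dot x=-w$. Thus $x(t)$ and $\sigma(x(t))$ are affine on the interval. Each $\sigma_h(x(t))$ is convex and $\gamma_h>0$, so each is affine too.

At an interior time $t_0$, choose $v_h\in\partial\sigma_h(x(t_0))$ with $\sum_h\gamma_hv_h=\lambda+w$. The function $\sigma_h(x(t))-\ip{v_h}{x(t)}$ is affine and nonnegative, and vanishes at $t_0$. It therefore vanishes throughout the interval, which means $v_h\in\partial\sigma_h(x(t))$.

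(b) Let $\lambda=\lambda^*$. Then $\Phi\ge0$ with zero set $K$, so the points of $K$ are equilibria. If $\psi$ is the point of $K$ nearest to $x(t)$, convexity and (\ref{eq:hoffman}) give
\[\frac d{dt}\frac12\dist(x,K)^2=\ip{x-\psi}{\dot x}\le-\Phi(x)\le-c_0\dist(x,K).\]
So $K$ is reached by time $\dist(x(0),K)/c_0$. The Lipschitz property is inherited from $\phi_t$. Homogeneity follows from $\phi_{ut}(ux)=u\phi_t(x)$ for $u>0$.

(c) For $\psi\in K$ and $v\in\Lambda$ we have $\ip\psi{\lambda^*-v}\ge0$, with equality for $v\in\partial\sigma(\psi)$. The inequality gives monotonicity. Since $\Lambda$ is a polytope, $\partial\sigma(x)\subset\partial\sigma(\psi)$ for all $x$ in some closed ball about $\psi$. A fluid path cannot leave this ball, because $\psi$ is an equilibrium. This gives the last claim.
\end{proof}

\subsection{Comparison of Two Paths}
\begin{proof}[Proof of Lemma~\ref{lem:compare}]
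Let $\mathcal U$ be the finite set of nonzero differences $v-v'$ with $v,v'$ in the same $\mathcal R_h$. If it is empty, there is nothing to prove. Take
\[m>\|U-U'\|_T+2\delta/\min_{u\in\mathcal U}|u|,\]
and put $y=x-x'-(U-U')$. This is a Lipschitz path with $y(0)=0$.

If $v$ and $v'$ in $\mathcal R_h$ are within $\delta$ of optimal at $x$ and $x'$ respectively, then $\ip{v-v'}{x-x'}\ge-2\delta$. So for almost every $t\le T$, the vector $-\dot y(t)$ is a convex combination of zero and of vectors $u\in\mathcal U$ satisfying
\begin{align}
\ip u{y(t)}\ge-m|u|.\label{eq:sign}
\end{align}

Let $\mathcal S$ be the finite family of subspaces spanned by subsets of $\mathcal U$, including $\{0\}$. Let $P_S$ be the orthogonal projection onto $S$. Let $\vartheta>0$ be the least value of $|u-P_Su|/|u|$ over $S\in\mathcal S$ and $u\in\mathcal U\setminus S$. Define
\[k_0=0,\qquad k_{j+1}=k_j+4(1+\sqrt{k_j})^2/\vartheta^2,\qquad\mathcal L(y)=\max_{S\in\mathcal S}\big\{|y-P_Sy|^2+k_{\dim S}\,m^2\big\}.\]

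Suppose that $S$, of dimension $j$, attains the maximum at $y$. We claim that $\ip{y-P_Sy}u\ge0$ for every $u\in\mathcal U$ satisfying (\ref{eq:sign}). This is clear if $u\in S$, so let $u\notin S$. Comparing $S$ with $\{0\}$ gives $|P_Sy|\le\sqrt{k_j}\,m$. With (\ref{eq:sign}),
\[\ip{y-P_Sy}u\ge-(1+\sqrt{k_j})\,m|u|.\]
Comparing $S$ with $S'=S+\R u$ gives
\[\frac{\ip{y-P_Sy}u^2}{|u-P_Su|^2}=|P_{S'}y|^2-|P_Sy|^2\ge(k_{j+1}-k_j)m^2,\]
so $|\ip{y-P_Sy}u|\ge2(1+\sqrt{k_j})\,m|u|$. These two bounds force the inner product to be positive, which proves the claim.

The function $\mathcal L(y(t))$ is the maximum of finitely many Lipschitz functions on $[0,T]$. Almost everywhere, its derivative is $2\ip{y-P_Sy}{\dot y}$ for a maximizing $S$, and this is nonpositive by the claim. Therefore $|y(t)|^2\le\mathcal L(y(t))\le\mathcal L(0)\le k_dm^2$. Let $m$ decrease to its lower bound.
\end{proof}

\subsection{Properties of the Regulator}
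\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
\emph{Uniqueness and monotonicity.} We use Tanaka's argument \cite{Tanaka}, in the form with jumps found in \cite{MRST}. Let $z,z'$ be solutions for inputs that differ by a constant. Their difference $D=D(0)+\eta-\eta'$ has locally bounded variation, so
\[|D(t)|^2-|D(s)|^2=2\int_s^t\ip{z-z'}{d\eta^c-d\eta'^c}+\sum_{s<u\le t}\big(|D(u)|^2-|D(u-)|^2\big).\]
The integral is nonpositive by (S1) and (S2). Each summand is nonpositive by (S3), since $G$ is $1$-Lipschitz. Thus $|D|$ is nonincreasing, and uniqueness follows.

\emph{Step functions.} For a step function $y$, let $z$ start at $G(y(0))$, jump according to (S3), and be constant otherwise. Lemma~\ref{lem:fluid}(c) gives (S1), and $\eta^c=0$. So $z=\Gamma(y)$.

Let $y,y'$ be step functions with jumps in $(0,T]$ only at $t_1<\dots<t_k$, and put $t_0=0$. Let $x$ start at $y(0)$, follow the flow $\phi$, and receive the jump $\Delta y(t_j)$ at time $jL$. Define $x'$ from $y'$ in the same way. Choose $L$ so large that both paths come to rest in each interval $[jL,(j+1)L)$. Then $x((j+1)L-)=\Gamma(y)(t_j)$, and likewise for $x'$.

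Both are $0$-paths for the family consisting of the single set $\sum_h\gamma_h\mathcal R_h$. On $[jL,(j+1)L)$ their inputs are $\lambda^*t+y(t_j)$ and $\lambda^*t+y'(t_j)$. Lemma~\ref{lem:compare} gives (\ref{eq:lip}) for step functions.

\emph{General inputs.} Every $y\in\mathscr D$ is a locally uniform limit of step functions $y_m$. By what we have just shown, $z_m=\Gamma(y_m)$ converges locally uniformly to a $K$-valued path $z\in\mathscr D$. The regulators $\eta_m$ converge in the same way to the regulator $\eta$ of $z$. The initial condition, (S1), (S3) and (\ref{eq:lip}) pass to the limit. It remains to prove (S2).

Fix $\epsilon>0$ and $t\ge0$, and put $\psi=z(t)$. There is $t'>t$ such that, on $[t,t']$, both $y$ and $z$ stay within $\min(\epsilon,\rho_\psi/8)$ of their values at $t$. For large $m$,
\[|z_m(s-)+\Delta y_m(s)-\psi|\le\rho_\psi\qquad\text{for all }s\in(t,t'].\]
By Lemma~\ref{lem:fluid}(c), $\ip\psi{\eta_m}$ is constant on $[t,t']$. Hence so are $\ip\psi\eta$ and $\ip\psi{\eta^c}$. On this interval, as measures,
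\[0\le\ip z{d\eta^c}=\ip{z-\psi}{d\eta^c}\le\epsilon\,|d\eta^c|.\]
For $t>0$, the same argument with $\psi=z(t-)$ gives this bound on an interval $(t'',t)$. The bound thus holds near every point, and by compactness on every bounded interval. Letting $\epsilon\to0$ proves (S2).
\end{proof}
\end{document}
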